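\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Macroscopic Dynamics of Linear VAE: A Short Proof,\\ Global Existence, and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order parameters of a linear variational autoencoder (VAE) trained by one-pass stochastic gradient descent follow an ordinary differential equation (ODE) when the input dimension $N$ is large. Ichikawa and Hukushima stated this as an $O(N^{-1/2})$ bound on the expected error. This study shows that the statement is false as printed: for every nondegenerate initialization, rare events make the expected error infinite at the third step. Once the error is capped at a constant, the bound holds at the same rate, with the maximum over time inside the expectation and without the original fourth-moment assumption. No unbounded function of the error can replace the cap. The proof of convergence consists of one matrix identity and one supermartingale inequality. It uses no coupling, no stopping of the process, and no estimate on individual weights. An eigenvalue argument further shows that, for a positive KL weight, the ODE has a global solution at all learning rates.
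\end{abstract}

\section{INTRODUCTION}
Variational autoencoders (VAEs) \citep{kingma2013} learn latent representations by balancing reconstruction against a KL penalty, whose weight $\beta$ is chosen by the user \citep{higgins2017}. The linear VAE \citep{lucas2019} is a tractable model of this balance. \citet{ichikawa2023}, hereafter IH, studied its training by one-pass stochastic gradient descent (SGD) in high dimensions. Their main theorem replaces the random trajectory of the order parameters by the solution of an ordinary differential equation (ODE). Their analyses of posterior collapse, superfluous latent variables, and KL annealing all start from this ODE.

The argument of IH treats six families of order parameters separately, propagates fourth moments of the individual weights, and compares the process with two auxiliary processes. Much of this work goes into controlling SGD far from the ODE trajectory. We show that such control is impossible, because the moments in question are infinite. It is also unnecessary. If the distance to the trajectory is capped, then it cannot increase from a distant state, and only nearby states need to be examined.

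\paragraph{Contributions}
The printed inequality of IH is false, so this study proves a corrected version and shows that the correction is needed.
\begin{itemize}
\item The ODE limit is proved at the rate $N^{-1/2}$ for the expected maximum of the capped error. The proof covers all latent dimensions and all learning rates (Theorem~\ref{thm:main}(i)).
\item The ODE is shown to have a global solution for $\beta>0$. Its drift is not globally Lipschitz, so this requires an argument (Theorem~\ref{thm:main}(ii)).
\item The inequality without the cap is recovered when SGD skips steps that end outside a fixed large ball (Corollary~\ref{cor:guard}).
\item For unmodified SGD the inequality without the cap is disproved, as is every variant with an unbounded function of the error (Theorem~\ref{thm:false}).
\end{itemize}

\subsection{Preliminaries}
We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\preceq$ for the positive semidefinite order. For a square matrix $A$, $\diag A$ is its diagonal part. Steps are indexed by $t$ and continuous time by $s$. The symbols $\Ex_t$ and $\Prob_t$ denote conditioning on the initial state and the samples $x^0,\dots,x^{t-1}$. Constants $C$ may change from line to line and never depend on $N$ or $t$. Results of IH are numbered as in their arXiv version.

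\section{BACKGROUND}
\subsection{The Original Statement}
Let $\cM^t$ be the order parameters after $t$ steps and $\cM(s)$ the solution of the limiting ODE; both are defined in Sec.~\ref{sec:macro}. Theorem~4.2 of IH asserts that the drift is Lipschitz, that the solution is unique, and that for every $T>0$
\begin{equation}\label{eq:original}
\max_{0\le t\le NT}\Ex\|\cM^t-\cM(t/N)\|\le \frac{C(T)}{\sqrt N}.
\end{equation}

\subsection{Standard Tools}
Beyond elementary inequalities, we use two classical facts. First, a smooth vector field on an open subset $\Omega$ of a Euclidean space has a unique maximal solution from each initial point. If its lifetime is finite, this solution leaves every compact subset of $\Omega$. Second, a positive supermartingale $(Y^t)$ satisfies the inequality of \citet{ville1939}:
\begin{equation}\label{eq:ville}
\Prob_0\Bigl(\max_t Y^t\ge zY^0\Bigr)\le 1/z\qquad (z>0).
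\end{equation}

\section{SETTING}
The model is that of IH. The dimensions $M,M^*$ and the parameters $\rho,\eta,\beta,\lambda,\tau_W,\tau_V,\tau_D\ge0$ are fixed as $N$ grows.

\paragraph{Generative Model for the Data}
For a deterministic feature matrix $W^*\in\Real^{N\times M^*}$, the sample at step $t$ is
\[
x^t=\sqrt{\rho/N}\,W^*c^t+\sqrt\eta\,n^t,
\]
where $c^t\in\Real^{M^*}$ and $n^t\in\Real^N$ are standard Gaussian vectors.

\paragraph{Linear VAE Model}
The parameters are $W,V\in\Real^{N\times M}$ and a diagonal $M\times M$ covariance matrix $D$. Put
\[
u=W^\top x/\sqrt N,\qquad v=V^\top x/\sqrt N,\qquad Q=W^\top W/N.
\]
The prior of the latent variable $z$ is $\mathcal N(0,I)$, the encoder is $\mathcal N(v,D)$, and the decoder is $\mathcal N(Wz/\sqrt N,I)$. Up to terms free of the parameters, the regularized $\beta$-VAE loss of one sample is
\[
-u^\top v+\tfrac12v^\top Qv+\tfrac12\tr(QD)
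+\tfrac\beta2\bigl(\|v\|^2+\tr D-\log\det D\bigr)
+\tfrac{\lambda}{2N}\bigl(\|W\|^2+\|V\|^2\bigr).
\]

\paragraph{Training Algorithm}
One gradient step on a fresh sample, with rates $\tau_W$, $\tau_V$ and $\tau_D/N$, gives
\begin{align}
W^+&=W+\frac{\tau_W}{\sqrt N}\,xv^\top-\frac{\tau_W}{N}\,W(vv^\top+D+\lambda I),\label{eq:W}\\
V^+&=V+\frac{\tau_V}{\sqrt N}\,x\bigl(u-(Q+\beta I)v\bigr)^\top-\frac{\tau_V\lambda}{N}\,V,\label{eq:V}\\
D^+&=D+\frac{\tau_D}{2N}\bigl(\beta D^{-1}-\beta I-\diag Q\bigr).\label{eq:D}
\end{align}
The term $\beta D^{-1}$ is omitted when $\beta=0$. If $\beta>0$ and $D$ is singular, we leave the parameters unchanged. No result depends on this convention.

\section{MACROSCOPIC DYNAMICS OF VAE}\label{sec:macro}
All overlaps between the weights and the features are blocks of one Gram matrix, which we handle as a whole.

\begin{Def}
Let $U=[W^*,W,V]/\sqrt N$. The macroscopic state is $\cM=(G,D)$, where
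\[
G=U^\top U=
\begin{pmatrix} m^*&m^\top&d^\top\\ m&Q&R\\ d&R^\top&E\end{pmatrix},
\qquad \|\cM\|^2=\|G\|^2+\|D\|^2 .
\]
The domain $\Omega$ consists of all pairs of a symmetric $G$ and a diagonal $D$, with $D$ invertible if $\beta>0$.
\end{Def}

Apart from the constant block $m^*$, these are the variables $m,d,Q,E,R,D$ of the ODE of IH, with an equivalent norm. To define the drift, write $y=U^\top x=(y_*,u,v)$ and
\begin{equation}\label{eq:aB}
a=\begin{pmatrix}0\\ \tau_Wv\\ \tau_V\bigl(u-(Q+\beta I)v\bigr)\end{pmatrix},
\qquad
B=\begin{pmatrix}0&0&0\\0&\tau_W(vv^\top+D+\lambda I)&0\\0&0&\tau_V\lambda I\end{pmatrix}.
\end{equation}
The covariance of $x$ is $\eta I+\rho W^*W^{*\top}/N$. Given $U$, the vector $y$ is therefore centered Gaussian with covariance
\[
\Sigma=\eta G+\rho\,GPG,
\]
where $P$ projects onto the first $M^*$ coordinates. The drift $F=(F_G,F_D)$ is
\begin{equation}\label{eq:F}
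F_G=\bigl\langle\, ya^\top+ay^\top-BG-GB+\eta\,aa^\top\bigr\rangle,
\qquad
F_D=\frac{\tau_D}{2}\bigl(\beta D^{-1}-\beta I-\diag Q\bigr).
\end{equation}
Here $\langle\cdot\rangle$ is the average over $y$. The expression being averaged is affine in $yy^\top$, so the average amounts to substituting $\Sigma$ for $yy^\top$. This substitution defines $F_G$ as a polynomial on all of $\Omega$, and $F$ is smooth there. Supplementary Materials~\ref{app:ode} lists the blocks of $F$ and corrects two coefficients printed by IH.

The assumptions are as follows.
\begin{itemize}
\item[(A.1)] The vectors $c^t$ are i.i.d.\ standard Gaussian.
\item[(A.2)] The vectors $n^t$ are i.i.d.\ standard Gaussian. The two sequences and the initial state are mutually independent.
\item[(A.3)] $\Ex\|\cM^0-\bar\cM^0\|\le C/\sqrt N$ for a fixed $\bar\cM^0=(\bar G^0,\bar D^0)\in\Omega$.
\end{itemize}
For the block $m^*$, (A.3) holds under either normalization $W^{*\top}W^*=NI$ or $W^{*\top}W^*=I$. IH also assume (A.4): the entries of $W^*,W^0,V^0,D^0$ have uniformly bounded fourth moments, and $D^0\ne0$. We do not need (A.4).

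\begin{Thm}\label{thm:main}
Assume (A.1)--(A.3). Let $\cM(s)$, $0\le s<T_*$, be the unique maximal solution in $\Omega$ of
\[
\frac{\mathrm d\cM}{\mathrm ds}=F(\cM),\qquad \cM(0)=\bar\cM^0 .
\]
\begin{itemize}
\item[(i)] For every $T<T_*$, the drift $F$ is Lipschitz on a neighborhood of $\cM([0,T])$, and
\begin{equation}\label{eq:main}
\Ex\min(1,\Delta)\le\frac{C(T)}{\sqrt N},
\qquad\text{where}\quad
\Delta=\max_{0\le t\le NT}\|\cM^t-\cM(t/N)\| .
\end{equation}
\item[(ii)] If $\beta>0$ and $\bar D^0\succ0$, then $T_*=\infty$. For any $\beta\ge0$, the lifetime $T_*$ can be finite only if some variance $D_{ii}(s)$ takes a negative value.
\end{itemize}
\end{Thm}

The proof is in Supplementary Materials~\ref{app:proof}. Eqs.~\eqref{eq:W} and \eqref{eq:V} combine into
\begin{equation}\label{eq:U}
U^+=U(I-B/N)+xa^\top/N,
\end{equation}
and multiplying this by its transpose gives all increments at once. These increments show that, for a small fixed $\delta$, the quantity
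\begin{equation}\label{eq:phi}
\phi^t=\min\bigl(\|\cM^t-\cM(t/N)\|,\ \delta\bigr)^2+\frac1N
\end{equation}
grows in conditional mean by a factor of at most $1+O(1/N)$ per step. Eq.~\eqref{eq:ville} then gives (i).

By Eq.~\eqref{eq:main}, the event $\{\Delta>1\}$ has probability $O(N^{-1/2})$. On its complement, Eq.~\eqref{eq:original} holds with the maximum inside the expectation. The cap can be removed altogether by a safeguard that is rarely activated.

\begin{Cor}\label{cor:guard}
Under the same assumptions, fix $T<T_*$ and $\Lambda\ge1+\max_{s\le T}\|\cM(s)\|$. Let $\widetilde\cM^t$ be the state of the SGD that skips any step whose result would have $\|\cM\|>\Lambda$. Then
\[
\Ex\max_{0\le t\le NT}\|\widetilde\cM^t-\cM(t/N)\|\le \frac{C(T,\Lambda)}{\sqrt N}.
\]
With probability at least $1-C(T)/\sqrt N$, none of the first $\lfloor NT\rfloor$ steps is skipped.
\end{Cor}

\section{RESULTS ON SHARPNESS}
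Theorem~\ref{thm:main} has two restrictions that are absent from the statement of IH: the error is capped, and global existence requires nonnegative variances. Neither can be dropped. The results of this section are not used in the proof of Theorem~\ref{thm:main}.

\subsection{Necessity of the Cap}
\begin{Thm}\label{thm:false}
Assume (A.1) and (A.2), and let $T>0$.
\begin{itemize}
\item[(a)] Let $\beta,\eta,\tau_W,\tau_D>0$. For every initialization satisfying (A.3) with $\bar D^0\succ0$ and $\bar E^0\neq0$, and for all large $N$, we have $\Ex\|\cM^t\|=\infty$ at $t=3$.
\item[(b)] Let $\eta,\tau_W>0$, and allow $\beta$ or $\tau_D$ to vanish. For some initialization satisfying (A.3) and (A.4), $\Ex\|\cM^t\|$ at $t=1$ tends to infinity with $N$.
\item[(c)] Let $\beta,\tau_D>0$, and let $\psi$ be nondecreasing with $0\le\psi(z)\le z$. The estimate
\[
\max_{0\le t\le NT}\Ex\,\psi\bigl(\|\cM^t-\cM(t/N)\|\bigr)=O(N^{-1/2})
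\]
holds for every initialization satisfying (A.3), (A.4) and $\bar D^0\succ0$ if and only if $\psi$ is bounded.
\end{itemize}
\end{Thm}

The proof is in Supplementary Materials~\ref{app:false}. Part (a) applies, for example, to independent standard Gaussian weights with $D^0=I$. It refutes Eq.~\eqref{eq:original} and the moment bound in Lemma~B.3 of IH. The cause is that one exceptionally large sample can push a variance arbitrarily close to zero, after which Eq.~\eqref{eq:D} divides by it. Part (b) shows that removing this division does not rescue Eq.~\eqref{eq:original}. By part (c), every valid estimate of that form already follows from Theorem~\ref{thm:main}.

\subsection{Necessity of the Condition on the Variances}
\begin{Rem}
Take $M=M^*=1$, $\beta=\eta=0$, $\tau_W=\tau_D=1$ and $m(0)=d(0)=0$. By the equations in Supplementary Materials~\ref{app:ode}, $m$ and $d$ remain zero, while $\dot Q=-2(D+\lambda)Q$ and $\dot D=-Q/2$. For $s_0\in(\arctan\lambda,\pi/2)$, the solution
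\[
D(s)=\tan(s_0-s)-\lambda,\qquad Q(s)=2/\cos^2(s_0-s)
\]
starts from a positive variance and blows up at $s=s_0+\pi/2$.
\end{Rem}

\subsection{Related Work}
\paragraph{Deterministic Descriptions of SGD}
Order-parameter equations for online learning come from statistical physics \citep{biehl1995}. The proof of IH follows the coupling scheme of \citet{wang2018}. \citet{wang2019} obtained a bound of the form \eqref{eq:original} for a generative adversarial network whose nonlinearities have bounded derivatives. They also collect the overlaps in one Gram matrix, as do \citet{collins2023}. The latter prove rates $N^{-\varepsilon}$, $\varepsilon<1/2$, with overwhelming probability for multi-index models. Their non-explosion criterion (Proposition~1.2) concerns losses of at most quadratic growth, whereas the VAE loss is quartic in the weights. \citet{benarous2022} give a general limit theorem under local hypotheses, which yields weak convergence without a rate.

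\paragraph{Differential Equation Method}
The classical approach goes back to \citet{kurtz1970}, and short accounts are given by \citet{darling2008} and \citet{warnke2019}. It stops the process on leaving a domain, splits off a martingale, bounds that martingale, and applies Gronwall's lemma along each path. We take from this literature the idea of working near the trajectory, and that of inferring constraints on the ODE from the process \citep[Lemma~13]{warnke2019}. Here the four steps are replaced by one inequality for $\phi^t$. Treating a squared distance as an approximate supermartingale is itself a standard idea in stochastic stability and approximation \citep{kushner1967,robbins1971}.

\paragraph{Divergence of Moments}
\citet{hutzenthaler2011} showed that rare events make the moments of Euler's scheme diverge for stochastic differential equations with superlinear coefficients. Their result suggested that Eq.~\eqref{eq:original} might fail. The counterexamples here are proved directly.

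\section{CONCLUSION}
The order parameters of the linear VAE follow their ODE at the rate $N^{-1/2}$, and the proof requires only a one-step estimate near the trajectory. The error must be capped, or the algorithm safeguarded, for its expectation to be controlled. This study has two limitations. First, the constant $C(T)$ grows with $T$, so the limits $N\to\infty$ and $T\to\infty$ cannot be exchanged on this basis. Second, we have not re-examined the fixed-point and annealing analyses that IH derive from the ODE.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{COMPLETE FORM OF THE ORDINARY DIFFERENTIAL EQUATIONS}\label{app:ode}
This section expands Eq.~\eqref{eq:F} for comparison with IH; the proof of Theorem~\ref{thm:main} does not use the expansion. The relevant blocks of $\Sigma$ are
\begin{gather*}
\Sigma_{uu}=\rho\,mm^\top+\eta Q,\qquad
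\Sigma_{uv}=\Sigma_{vu}^\top=\rho\,md^\top+\eta R,\qquad
\Sigma_{vv}=\rho\,dd^\top+\eta E,\\
\Sigma_{u*}=m(\rho m^*+\eta I),\qquad
\Sigma_{v*}=d(\rho m^*+\eta I).
\end{gather*}
With $H=\Sigma_{vv}+D+\lambda I$ and $J=Q+\beta I$, the ODE consists of $\dot m^*=0$ and
\begin{align*}
\dot m&=\tau_W(\Sigma_{v*}-Hm),\\
\dot d&=\tau_V(\Sigma_{u*}-J\Sigma_{v*}-\lambda d),\\
\dot Q&=\tau_W(\Sigma_{uv}+\Sigma_{vu}-HQ-QH)+\eta\tau_W^2\Sigma_{vv},\\
\dot E&=\tau_V(\Sigma_{uv}+\Sigma_{vu}-J\Sigma_{vv}-\Sigma_{vv}J-2\lambda E)
+\eta\tau_V^2(\Sigma_{uu}-J\Sigma_{vu}-\Sigma_{uv}J+J\Sigma_{vv}J),\\
\dot R&=\tau_W(\Sigma_{vv}-HR)+\tau_V(\Sigma_{uu}-\Sigma_{uv}J-\lambda R)
-\eta\tau_W\tau_V(\Sigma_{vv}J-\Sigma_{vu}),\\
\dot D&=\tfrac12\tau_D(\beta D^{-1}-\beta I-\diag Q).
\end{align*}
These agree with Supplementary Materials~A of IH except for two coefficients. IH print $+\tau_W\tau_V$ in place of $-\eta\tau_W\tau_V$ in $\dot R$, and omit the factor $\frac12$ in $\dot D$. The values above are the ones that follow from their update rule. Neither change moves the fixed points in the limit of small learning rates.

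\section{PROOF OF THEOREM \ref{thm:main}}\label{app:proof}

\subsection{Moments of One Increment}
\begin{Lem}\label{lem:step}
Let $\cK\subset\Omega$ be compact and put $\xi^t=N(\cM^{t+1}-\cM^t)$. There is a constant $C$ such that, whenever $\cM^t\in\cK$,
\[
\|\Ex_t\xi^t-F(\cM^t)\|\le C/\sqrt N,\qquad \Ex_t\|\xi^t\|^2\le C .
\]
\end{Lem}

\begin{proof}
We drop the index $t$. By Eq.~\eqref{eq:D}, the $D$-component of $\xi$ equals $F_D(\cM)$, which is bounded on $\cK$. Put $\chi=\|x\|^2/N-\eta$. Eq.~\eqref{eq:U} and $U^\top x=y$ give the exact identity
\begin{equation}\label{eq:gram}
\begin{split}
N(G^+-G)={}&\bigl[\,ya^\top+ay^\top-BG-GB+\eta\,aa^\top\bigr]\\
&+\chi\,aa^\top+\frac1N\bigl(BGB-Bya^\top-ay^\top B\bigr).
\end{split}
\end{equation}
The bracket has conditional mean $F_G(\cM)$ by definition. On $\cK$, the vector $y$ is Gaussian of fixed dimension with bounded covariance, and $a$ and $B$ are polynomials in $y$ with bounded coefficients. Hence every moment of $y$, $a$ and $B$ is bounded, and so is the second moment of the bracket. Moreover,
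\[
\chi=\frac\eta N\sum_{i=1}^N(n_i^2-1)
+\frac1N\Bigl(2\sqrt{\rho\eta}\;c^\top\frac{W^{*\top}n}{\sqrt N}+\rho\,c^\top m^*c\Bigr).
\]
The first term is an average of centered i.i.d.\ variables and has fourth moment $O(N^{-2})$. The second has fourth moment $O(N^{-4})$, because $W^{*\top}n/\sqrt N\sim\mathcal N(0,m^*)$. By the Cauchy--Schwarz inequality, the second line of Eq.~\eqref{eq:gram} has conditional second moment $O(1/N)$. Both bounds follow.
\end{proof}

\subsection{Convergence to the ODE}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $\delta\in(0,1]$ so that the compact set $\cK$ of points within distance $\delta$ of $\cM([0,T])$ lies in $\Omega$. Since $F$ is smooth on $\Omega$, it is bounded and Lipschitz on $\cK$, and $\cM(\cdot)$ is twice continuously differentiable on $[0,T]$. Put $e^t=\cM^t-\cM(t/N)$, so that $\phi^t=\min(\|e^t\|,\delta)^2+1/N$ as in Eq.~\eqref{eq:phi}. We claim that, for a constant $L$,
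\begin{equation}\label{eq:super}
\Ex_t\phi^{t+1}\le(1+L/N)\,\phi^t\qquad(t+1\le NT).
\end{equation}

If $\|e^t\|\ge\delta$, then $\phi^t$ already has its largest possible value, and the claim holds.

If $\|e^t\|<\delta$, then $\cM^t\in\cK$. By Taylor's formula,
\[
h:=N(e^{t+1}-e^t)=\xi^t-F(\cM(t/N))+O(1/N).
\]
Lemma~\ref{lem:step} and the Lipschitz bound give $\|\Ex_th\|\le C(\|e^t\|+N^{-1/2})$ and $\Ex_t\|h\|^2\le C$. Both $\|e^t\|$ and $N^{-1/2}$ are at most $\sqrt{\phi^t}$. Therefore
\[
\Ex_t\phi^{t+1}\le\Ex_t\Bigl\|e^t+\frac hN\Bigr\|^2+\frac1N
\le\phi^t+\frac{2C}{N}\|e^t\|\bigl(\|e^t\|+N^{-1/2}\bigr)+\frac{C}{N^2}
\le\Bigl(1+\frac{5C}{N}\Bigr)\phi^t,
\]
which proves Eq.~\eqref{eq:super}.

Thus $Y^t=(1+L/N)^{-t}\phi^t$, $0\le t\le NT$, is a positive supermartingale. Integrating Eq.~\eqref{eq:ville} gives
\[
\Ex_0\max_t\sqrt{Y^t}\le\sqrt{Y^0}\int_0^\infty\min(1,z^{-2})\,\mathrm dz=2\sqrt{\phi^0}\le 2\bigl(\|e^0\|+N^{-1/2}\bigr).
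\]
Finally, $\delta\min(1,\Delta)\le\max_t\sqrt{\phi^t}\le \exp(LT/2)\max_t\sqrt{Y^t}$. Taking expectations and using (A.3) proves Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Global Existence}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $\beta>0$ and $\bar D^0\succ0$, then $D(s)\succ0$ on $[0,T_*)$, because a diagonal entry of $D$ cannot vanish in $\Omega$. It therefore suffices to prove the second assertion. Suppose that $T_*<\infty$ and $D(s)\succeq0$ on $[0,T_*)$. We show that the solution stays in a compact subset of $\Omega$, which is a contradiction.

By part (i), $G(s)$ is a limit in probability of Gram matrices, so $G(s)\succeq0$. Its block $m^*$ is constant by Eqs.~\eqref{eq:aB} and \eqref{eq:F}. The matrix $G^{1/2}PG^{1/2}$ is positive semidefinite with trace $\tr m^*$, so
\[
0\preceq\Sigma\preceq\kappa G,\qquad \kappa=\eta+\rho\tr m^* .
\]
In particular, $\langle\cdot\rangle$ is a Gaussian expectation along the solution.

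\emph{Decoder.} Let $p$ be a unit eigenvector of $Q(s)$ with eigenvalue $q>\eta\tau_W$, and write $u_p=p^\top u$ and $v_p=p^\top v$. By Eq.~\eqref{eq:F},
\begin{align*}
p^\top\dot Qp
&=\tau_W\bigl\langle 2u_pv_p-(2q-\eta\tau_W)v_p^2\bigr\rangle-2\tau_Wq\,p^\top(D+\lambda I)p\\
&\le\tau_W\langle 2u_pv_p-qv_p^2\rangle
\le\tau_W\langle u_p^2\rangle/q\le\tau_W\kappa .
\end{align*}
Hence the largest eigenvalue of $Q(s)$ stays below the line $1+\eta\tau_W+\|Q(0)\|+(1+\tau_W\kappa)s$. Indeed, at a first time of contact, a top unit eigenvector $p$ would satisfy $p^\top\dot Qp\ge1+\tau_W\kappa$. Thus $Q(s)\preceq\bar qI$ on $[0,T_*)$ for some finite $\bar q$.

\emph{Encoder.} Since $Q$ is bounded, the last block $a_V$ of $a$ satisfies $\|a_V\|\le C(\|u\|+\|v\|)$. Therefore
\[
\tr\dot E=\bigl\langle 2a_V^\top v+\eta\|a_V\|^2\bigr\rangle-2\tau_V\lambda\tr E
\le C\bigl\langle\|u\|^2+\|v\|^2\bigr\rangle\le C\kappa\,(M\bar q+\tr E).
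\]
So $\tr E$ grows at most exponentially. As $G\succeq0$ has bounded trace, it is bounded on $[0,T_*)$.

\emph{Variances.} If $\beta=0$, then $\dot D$ is bounded, and so is $D$. If $\beta>0$, then $\dot D_{ii}\ge0$ when $0<D_{ii}\le\beta/(\beta+\bar q)$, and $\dot D_{ii}\le0$ when $D_{ii}\ge1$. Each $D_{ii}$ then stays in a compact subinterval of $(0,\infty)$. In both cases the solution stays in a compact subset of $\Omega$.
\end{proof}

\subsection{Safeguarded SGD}
\begin{proof}[Proof of Corollary~\ref{cor:guard}]
Run both algorithms from the same initial state on the same samples. If $\Delta\le1$, then no step is skipped and the maximal error is $\Delta$. In every case, $\widetilde\cM^t$ either equals $\cM^0$ or has norm at most $\Lambda$, so its error is at most $\|\cM^0-\bar\cM^0\|+2\Lambda$. The maximal error is therefore at most $\|\cM^0-\bar\cM^0\|+2\Lambda\min(1,\Delta)$. Both claims follow from (A.3) and Eq.~\eqref{eq:main}.
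\end{proof}

\section{PROOF OF THEOREM \ref{thm:false}}\label{app:false}
In this section the step indices $1,2,3$ are written in parentheses to distinguish them from powers.

\paragraph{Part (a): Infinite Mean at the Third Step}
Fix a compact neighborhood of $\bar\cM^0$ on which $D\succ0$ and $E\ne0$. By (A.3), it contains $\cM^0$ with positive probability for large $N$. Condition on any initial state for which this happens. Then $D^{(1)}$ is deterministic, and $D^{(2)}$ is a polynomial in the first sample $x$. Let $g(x)$ be the smallest diagonal entry of $D^{(2)}$. The function $g$ is locally Lipschitz.

We first show that $g$ changes sign. We have $D^{(1)}=D^0+O(1/N)$, and also $D^{(2)}=D^0+O(1/N)$ at $x=0$. For large $N$ this gives $D^{(1)}\succ0$ and $g(0)>0$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $W^0$. By Eq.~\eqref{eq:W},
\[
\tr Q^{(1)}\ge\frac1N\|\Pi W^{(1)}\|^2=\frac{\tau_W^2}{N^3}\,\|\Pi x\|^2\,\|(V^0)^\top x\|^2 .
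\]
For $N>M$ the right side is a nonzero homogeneous quartic, so it is unbounded. By Eq.~\eqref{eq:D}, $\tr D^{(2)}$ equals a constant minus $\tau_D\tr Q^{(1)}/(2N)$. Hence $g(x_*)<0$ for some $x_*$.

For every sufficiently small $z\perp x_*$, the Lipschitz function $\theta\mapsto g(z+\theta x_*)$ on $[0,1]$ is positive at $0$ and negative at $1$. Before its first zero $\theta_0$ it lies in $(0,C_z(\theta_0-\theta)]$ for some $C_z<\infty$. Its reciprocal therefore has infinite integral over $[0,\theta_0)$. Since $\eta>0$, the density of $x$ is bounded away from zero on compact sets, and Tonelli's theorem gives
\[
\Ex_0\bigl[g(x)^{-1}\mathbf 1_{\{g(x)>0\}}\bigr]=\infty .
\]
On $\{g(x)>0\}$ we have $D^{(2)}\succ0$, and Eq.~\eqref{eq:D} yields
\[
\tr D^{(3)}\ge\frac{\tau_D}{2N}\Bigl(\frac{\beta}{g(x)}-\beta M-\tr Q^{(2)}\Bigr).
\]
Here $Q^{(2)}$ is a polynomial in the first two samples, so it is integrable. Thus $\Ex_0|\tr D^{(3)}|=\infty$, which proves (a). Every gradient in this argument is evaluated at a positive definite $D$. \qed

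\paragraph{Part (b): Rare Large Weights}
Start from $W^0=V^0=0$ and $D^0=I$. With probability $N^{-8}$, replace every entry of the first columns of $W^0$ and $V^0$ by $N^2$. The fourth moments of these entries equal $1$, and the mean change in $\cM^0$ is $O(N^{-4})$. Thus (A.3) and (A.4) hold.

Condition on the replacement, and put $\zeta=N^{-1/2}\sum_ix_i$ for the first sample $x$. By Eq.~\eqref{eq:W}, the entries of the first column of $W^{(1)}$ have average
\[
\omega=N^2\Bigl[1-\frac{\tau_W}{N}\bigl((N^4-1)\zeta^2+1+\lambda\bigr)\Bigr].
\]
Since $\Ex\zeta^2\ge\eta$, the conditional mean of $\omega$ is at most $-\eta\tau_WN^5/2$ for large $N$. As $Q^{(1)}_{11}\ge\omega^2$, Jensen's inequality gives the unconditional bound $\Ex Q_{11}^{(1)}\ge\eta^2\tau_W^2N^2/4$. \qed

\paragraph{Part (c): Rare Small Variance}
If $\psi$ is bounded, then $\psi(z)\le C\min(1,z)$, and Theorem~\ref{thm:main} gives the estimate.

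Suppose that $\psi$ is unbounded. Start again from $W^0=V^0=0$ and $D^0=I$. With probability $N^{-1/2}$, replace $D^0_{11}$ by a number $\varepsilon_N\in(0,1)$. Assumptions (A.3) and (A.4) hold for any choice of $\varepsilon_N$. After the replacement, Eq.~\eqref{eq:D} shows that $D^{(1)}_{11}\to\infty$ as $\varepsilon_N\to0$ with $N$ fixed. We can therefore choose $\varepsilon_N$ so that $\psi(\|\cM^{(1)}-\cM(1/N)\|)\ge N$ on this event. The expectation is then at least $\sqrt N$. \qed

\end{document}
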